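\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
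\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Transformers with full weight matrices learn one rank at a time\\ under arbitrarily small gradient noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boix-Adser\`a et al.\ proved gradual rank increase from small initialization for diagonal attention weights, under three assumptions on the training trajectory. We observe that these assumptions exclude every multi-head transformer whose gradient is nonzero at the origin. We then prove that under arbitrarily small gradient noise, the singular values of each attention matrix emerge one at a time. This holds for full matrices, any number of heads and layers, and trained feedforward weights, with no genericity, convexity or convergence assumption. For noiseless gradient flow, where some assumption is necessary, we replace the three assumptions by one weaker stability condition, allow full matrices and tied heads, and obtain a polynomial rate.
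\end{abstract}

\section{Introduction}

A network trained from small weights often learns in stages, with long loss plateaus separated by short drops. For transformers, Boix-Adser\`a, Littwin, Abbe, Bengio and Susskind \cite{source} linked these stages to the ranks of the products $W_KW_Q^\top$ and $W_VW_O^\top$ in an attention head
\begin{equation}\label{eq:attention}
X\mapsto \mathrm{softmax}(XW_KW_Q^\top X^\top)\,XW_VW_O^\top .
\end{equation}
Their main theorem says that gradient flow from initialization scale $\alpha\to0$ passes through stages of length $\Theta(\log(1/\alpha))$, each of which raises the rank by at most one. It needs diagonal attention weights and frozen feedforward layers. It also assumes that no two coordinates are activated together, that each plateau is a strict local minimum on its support, and that each transition is robust to perturbations. This leaves a question:
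\begin{center}
\textit{Can gradual rank increase be proved for full matrices, without knowing the trajectory?}
\end{center}

There are two obstacles. First, for gradient flow the unconditional statement is false, since an isotropic loss activates all directions at once. Second, ties cannot be dismissed as exceptional. The heads of a layer are interchangeable, so they tie on every dataset (Proposition~\ref{prop:ties}).

\paragraph{Main finding} An arbitrarily small amount of gradient noise removes the need for trajectory assumptions. \textit{The small singular values of each product separate exponentially fast, and the loss cannot prevent this, even when its gradient is far larger than the noise.}

\paragraph{Theoretical contributions} We study losses $F(U_1V_1^\top,\dots,U_NV_N^\top,\phi)$, where the factors $U_a,V_a$ are full matrices of initial size $O(\alpha)$ and $\phi$ collects the other trained parameters. White noise is added to $\nabla F$ before it is backpropagated to the factors.

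\begin{theorem}[Informal statement of Theorem~\ref{thm:noise}]
Suppose that $\nabla F$ is bounded and Lipschitz, and fix any noise level $\sigma>0$. There are $\eps,c>0$, independent of $\alpha$, such that the following holds up to time $\alpha^{-c}$ with probability $1-O(\alpha^c)$. When the $j$th singular value of a product $U_aV_a^\top$ first reaches $\eps$, the next one is below $\alpha^c$, and it stays below $\alpha^c$ for a further time $c\log(1/\alpha)$.
\end{theorem}

The formal statement is nonasymptotic and needs only local bounds on $\nabla F$. It lets the noise vanish with $\alpha$. In that regime we obtain both loss plateaus and one-at-a-time rank increase for every analytic transformer on every finite dataset, with an arbitrarily small ridge penalty (Corollary~\ref{cor:transformer}).

Our second result, Theorem~\ref{thm:flow}, is for gradient flow itself and contains the theorem of \cite{source}. It allows ties, non-isolated minima, full matrices and trained $\phi$, and it identifies the plateaus and transitions up to an error $O(\alpha^\delta)$. We use it to solve a multi-head example, in which the plateaus and stage times remain random as $\alpha\to0$.

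\subsection{Related work}

\paragraph{Incremental learning dynamics} The full trajectory is understood for diagonal linear networks \cite{berthier,pesme,zhao}, for mirror flows with convex quadratic losses \cite{mirror}, and for matrix sensing under restricted isometry \cite{jin}. Greedy low-rank and saddle-to-saddle descriptions are developed in \cite{glrl,jacot,agf}. Particular stages of attention training are analyzed in \cite{chenluo,yuksel}; in the model of \cite{yuksel}, the heads first move together and then specialize. These results use a specific loss, concern particular stages, or make assumptions along the path. Our Algorithm~\ref{alg} refines the algorithm of \cite{source}, and we construct escape trajectories as limits, as in \cite{glrl}.

\paragraph{Noise and repulsion of singular values} Varre, Sagitova and Flammarion \cite{varre} found a repulsive force between eigenvalues in two-layer linear networks with square loss and label noise. For a \emph{fixed} bounded sequence of matrices with independent additive noise, gaps between the singular values of the product were proved in \cite{atnip} and \cite{bdq}. Bednarski, DeWitt and Quas \cite{bdq} obtain a rate quadratic in the noise, by an entropy argument on circles of flags, and we borrow that idea. Their theorem does not apply here. Our matrices are gradients that react to the product, and our noise enters only two off-diagonal blocks. Lemmas~\ref{lem:blind} and~\ref{lem:window} deal with these two points.

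\subsection{Paper organization}
Sections~\ref{sec:prelim} and~\ref{sec:models} define the models and dynamics. Sections~\ref{sec:noise} and~\ref{sec:flow} state the results with and without noise, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, $\|M\|$ for the operator norm, and $|\cdot|$ for the Euclidean or Frobenius norm. The Gram--Schmidt length $D_i(Y)$ is the distance from the $i$th column of $Y$ to the span of the earlier columns. For $M\in\R^{d\times d}$ let
\[
\sS(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_d&0\\0&-I_d\end{pmatrix}.
\]
The matrix $\sS(M)$ anticommutes with $J$ and has eigenvalues $\pm s_i(M)$. Stochastic integrals are in the It\^o sense.

\section{Neural networks with factorized weights}\label{sec:models}

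\begin{definition}\label{def:model}
A network has \emph{factorized weights} $\theta=(Z_1,\dots,Z_N,\phi)$, with blocks $Z_a=\binom{U_a}{V_a}$ and $U_a,V_a\in\R^{d_a\times r_a}$, $r_a\le d_a$, if its loss is
\[
\cL(\theta)=F(\omega),\qquad \omega=(W_1,\dots,W_N,\phi),\qquad W_a=U_aV_a^\top,
\]
for some $F\in C^2$. We write $G=(G_1,\dots,G_N,G_\phi)=-\nabla F(\omega)$.
\end{definition}

\begin{example}[Transformers]
A transformer with smooth activations has two blocks per head, $(W_K,W_Q)$ and $(W_V,W_O)$, by \eqref{eq:attention}. The vector $\phi$ holds any trained embedding, normalization and feedforward weights. The diagonal networks of \cite{source} are the case where every $d_a=1$ and $\phi$ is absent.
\end{example}

We initialize at $Z_a(0)=\alpha Z_a^0$ and $\phi(0)=\phi^0$, and train by
\begin{equation}\label{eq:sde}
\dd Z_a=\sS(G_a\,\dd t+\sigma\,\dd B_a)\,Z_a,\qquad \dd\phi=G_\phi\,\dd t+\sigma\,\dd B_\phi ,
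\end{equation}
where all entries of $B$ are independent standard Brownian motions. For $\sigma=0$ this is gradient flow on $\cL$. Like minibatch noise, the noise in \eqref{eq:sde} perturbs $\nabla F$ and then passes through the chain rule. It is therefore proportional to the factors, and does not erase a small initialization.

The next observation shows why a new theorem is needed even for diagonal weights.

\begin{proposition}[Heads always tie]\label{prop:ties}
Consider the diagonal transformer of \cite[Example~3.2]{source} with $H\ge2$ heads per layer. Either $G(0)=0$ and the algorithm of \cite{source} activates nothing, or \cite[Assumption~4.3]{source} fails at the first stage.
\end{proposition}
\begin{proof}
At the first stage, that assumption requires a unique maximizer of $|G_a(0)|$. Permuting the heads of a layer preserves $F$ and fixes the origin. So each value $G_a(0)$ occurs at least $H$ times.
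\end{proof}

\section{Incremental learning under gradient noise}\label{sec:noise}

Fix a block $W=UV^\top$ with $U,V\in\R^{d\times r}$. Given a threshold $\eps$, define the activation times
\[
\tau_0=0,\qquad \tau_j=\inf\{t: s_j(W(t))\ge\eps\}.
\]

\begin{theorem}[One rank at a time, for every loss]\label{thm:noise}
There are $c,C>0$ depending only on $d$ such that the following holds. Suppose that $|G|\le K$ and $G$ is $L$-Lipschitz on a closed set $\cD\ni\omega(0)$, and let $\tau_\cD$ be the exit time of $\omega(t)$ from $\cD$. Let
\[
\kappa=\sigma^2/K\in(0,1],\qquad 0<\nu\le\eps\le (K/L)\,e^{-C/\kappa^2},\qquad \Lambda=\log(\eps/\nu).
\]
Let $0\le j<r$, and start \eqref{eq:sde} at any point with $s_{j+1}(W)\le\nu$ and $\|U^\top U-V^\top V\|\le\nu$. Then for every $T>0$, with probability at least $1-C(1+KT)^2e^{-c\kappa^4\Lambda}$,
\[
s_{j+1}(W(t))\le\eps\,e^{-c\kappa\Lambda}\qquad\text{for all } t\le\min\{\tau_j+c\kappa\Lambda/K,\ T,\ \tau_\cD\}.
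\]
\end{theorem}

At initialization scale $\alpha$ we may take $\nu=O(\alpha^2)$ for every block and every $j$. With $\cD$ the whole space, a union bound gives the informal theorem, and consecutive activations in a block are $\Omega(\log(1/\alpha))$ apart. The theorem can also be restarted after a singular value has decayed again. Its proof uses only the two bounds on $G$, so it also covers clipped gradients and any fixed schedule of minibatches.

The noise cannot be dropped. If $\sigma=0$ and $F=-\tr W$, then $U\pm V$ is multiplied by $e^{\pm t}$. So if $U^0+V^0$ has rank $r$, then $\tau_j=\log(1/\alpha)+O(1)$ for all $1\le j\le r$.

\paragraph{Application: multi-head transformer with all layers trained} When the noise vanishes slowly with $\alpha$, the exit time can be removed and the loss has plateaus.

\begin{corollary}\label{cor:transformer}
Let $F$ be real-analytic with compact sublevel sets. Put $\Lambda_\alpha=\log(1/\alpha)$, choose $\Lambda_\alpha^{-1/9}\le\sigma\le1/\log\Lambda_\alpha$, and let $\eps=\exp(-\sigma^{-5})=\alpha^{o(1)}$. There are $c>0$ and a compact set $\mathcal C$, on which $\cL$ has finitely many critical values, such that for all $T,\delta>0$ the following hold on $[0,T\Lambda_\alpha]$ with probability tending to one as $\alpha\to0$.
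\begin{enumerate}
\item[(i)] The weights stay in $\mathcal C$, and $\cL(\theta(t))\le\cL(\theta(u))+\delta$ whenever $u\le t$.
\item[(ii)] $|\nabla\cL(\theta(t))|\le\delta$ outside a set of times of measure at most $\delta\Lambda_\alpha$.
\item[(iii)] For every block and every $j$, $s_{j+1}(W(t))\le\alpha^{c\sigma^2}=o(\eps)$ until time $\tau_j+c\sigma^2\Lambda_\alpha$.
\end{enumerate}
\end{corollary}

By (i) and (ii), the rescaled loss curve is close to a descending staircase through critical values. Softmax, GeLU and layer normalization with a positive stabilizer are analytic. So the corollary applies to every transformer built from them, on every finite dataset, with square or cross-entropy loss plus a penalty $\lambda|\omega|^2$ for any $\lambda>0$.

\subsection{Intuition for the separation of singular values}

As in gradient flow, the two factors stay nearly balanced.

\begin{lemma}[Conservation law]\label{lem:conservation}
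Let $\dd\Phi=\sS(G_a\dd t+\sigma\dd B_a)\Phi$ and $\Phi_0=I$, so that $Z_a(t)=\Phi_tZ_a(0)$. Then $\Phi_t^\top J\Phi_t=e^{-\sigma^2d_at}J$. In particular $\|U_a^\top U_a-V_a^\top V_a\|=\|Z_a^\top JZ_a\|$ never increases.
\end{lemma}
\begin{proof}
The first-order terms of $\dd(\Phi^\top J\Phi)$ cancel by anticommutation. The It\^o term is $-\sigma^2d_a\Phi^\top J\Phi\,\dd t$, because $\sS(\dd B_a)^2=d_aI\,\dd t$.
\end{proof}

Informally, the proof of Theorem~\ref{thm:noise} runs as follows. The noise pushes $\log(s_j/s_{j+1})$ up at a rate of order $\sigma^2$. The gradient adds a term of order $K$, which can have either sign. This term is proportional to the rate at which the flow contracts an angle, namely the position of the $j$th singular direction in the plane of directions $j$ and $j+1$. A diffeomorphism of a circle cannot expand on average. To close the gap, the gradient would therefore have to hold the angle near a repelling point, and so it would have to track the noise in that angle. It cannot do so while $s_j$ is small, because it barely depends on these two directions.

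\section{Incremental learning without noise}\label{sec:flow}

Now let $\sigma=0$. We assume that $|U_a^0|\neq|V_a^0|$ if $d_a=1$, and that $Z_a^0$ has full column rank if $d_a\ge2$. Both hold almost surely for Gaussian weights.

For a scalar block, use the coordinates $w^\pm=|U_a\pm V_a|/2$. Then $\dot w^\pm=\pm G_aw^\pm$, and the signs of $U_a\pm V_a$ are constant. For a block with $d_a\ge2$, use the continuous QR decomposition \cite{dieci}. Write $Z_a=Q\diag(D_j)R$, where $Q$ has orthonormal columns $q_j$ and $R$ is unit upper triangular with rows $R_i$. Put $w_1=D_1$ and $w_j=D_j/D_{j-1}$. With $S=\sS(G_a)$, $\beta_{ij}=q_i^\top Sq_j$ and $\beta_{00}=0$, the equation $\dot Z_a=SZ_a$ becomes
\begin{equation}\label{eq:qr}
\begin{gathered}
\dot q_j=Sq_j-\beta_{jj}q_j-2\sum_{i<j}\beta_{ij}q_i,\qquad
\dot R_i=2\sum_{j>i}\beta_{ij}\,w_{i+1}\cdots w_j\,R_j,\\
\dot w_j=(\beta_{jj}-\beta_{j-1,j-1})w_j .
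\end{gathered}
\end{equation}
Collect $\phi$ and all the $Q$'s and $R$'s in $x$, and all the $w$'s in $w\in\R^p$. Then $\theta$ is a polynomial in $y=(x,w)$, and
\begin{equation}\label{eq:system}
\dot x=f(y),\qquad \dot w_i=g_i(y)\,w_i,\qquad w_i(0)=c_i^0\alpha^{b_i^0}.
\end{equation}
Here $f,g\in C^1$, and $x(0)$, $c_i^0>0$ and $b_i^0\in\{0,1\}$ do not depend on $\alpha$. Algorithm~\ref{alg} constructs times $T_k$, transitions $\psi^k$ and stationary points $\theta^k$. It tracks the prefactors $c_i$ as well as the exponents $b_i$, and this is what resolves ties.

\begin{theorem}[Incremental dynamics with ties]\label{thm:flow}
Suppose that Assumption~\ref{ass:stable} holds at stages $0,\dots,k$. For each $t\in(T_k,T_{k+1})$ and each fixed $u\in\R$ (with $u\ge0$ if $k=0$), there is $\delta>0$ such that, as $\alpha\to0$,
\[
\theta(t\log(1/\alpha))=\theta^k+O(\alpha^\delta),\qquad \theta(T_k\log(1/\alpha)+u)=\theta(\psi^k(u))+O(\alpha^\delta).
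\]
If $k\ge1$, then for every block, $\rank W_a(\theta^k)-\rank W_a(\theta^{k-1})$ is at most the multiplicity of the top singular value of $G_a$ at $\theta^{k-1}$. In particular it is at most one when that singular value is simple.
\end{theorem}

\begin{algo}[Stages of gradient flow]\label{alg}
Let $T_0=0$, and let $\psi^0$ solve \eqref{eq:system} from $\lim_{\alpha\to0}y(0)$. Write $\cF_k=\{y: w_i=0\text{ whenever }b_i^k>0\}$. For $k=0,1,\dots$:
\begin{enumerate}
\item[(A)] \emph{Plateau.} Let $y^k=\lim_{t\to\infty}\psi^k(t)$, $\theta^k=\theta(y^k)$ and $g^k=g(y^k)$. Put
\[
\Delta_k=\min_{i:\,g_i^k>0}b_i^k/g_i^k,\qquad T_{k+1}=T_k+\Delta_k,\qquad \hat c_i=c_i^k\exp\int_0^\infty\big(g_i(\psi^k)-g_i^k\big)\dd t .
\]
Stop if $\Delta_k=\infty$. Otherwise put $b^{k+1}=b^k-\Delta_kg^k$.
\item[(B)] \emph{Transition.} Let $\psi^{k+1}$ be the solution in $\cF_{k+1}$ that tends exponentially to $y^k$ as $t\to-\infty$, with $e^{-g_i^kt}w_i(t)\to\hat c_i$ whenever $b_i^{k+1}=0$. (We prove that it exists and is unique.) Put
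\[
c_i^{k+1}=\hat c_i\exp\int_{-\infty}^0\big(g_i(\psi^{k+1})-g_i^k\big)\dd t .
\]
\end{enumerate}
\end{algo}

\paragraph{Application: heads start together and then specialize}

\begin{example}\label{ex:heads}
Take one attention layer with $H\ge2$ heads and scalar tokens. Let $a_h$ and $m_h$ be the key--query and value--output products of head $h$. Train the output at the first token to be $1$ on the input $(1,1)^\top$ and $1/4$ on $(1,-1)^\top$, so that
\[
F=\tfrac12(e_1^2+e_2^2),\qquad e_1=1-\sum_hm_h,\qquad e_2=\tfrac14-\sum_hm_h\tanh a_h .
\]
Let $\pi$ be the probability vector with $\pi_h\propto(W^0_{V,h}+W^0_{O,h})^2$. For i.i.d.\ centered Gaussian weights, $\pi$ is Dirichlet$(\frac12,\dots,\frac12)$, and almost surely Assumption~\ref{ass:stable} holds at every stage. At $T_1=1$ all $H$ heads are activated together and reach $m_h=\pi_h$. At the random time $T_2=1+4/\max_h\pi_h$, the head with the largest share learns to attend and the loss drops to zero. The proof is in Appendix~\ref{app:example}.
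\end{example}

\subsection{Assumption for incremental dynamics}

\begin{assumption}[Stability at stage $k$]\label{ass:stable}
The solution $\psi^k$ exists for all positive times and converges exponentially to a point $y^k$. The Jacobian at $y^k$ of \eqref{eq:system}, restricted to $\cF_k$, has no eigenvalue with positive real part.
\end{assumption}

Zero eigenvalues are allowed, and there is no condition on ties or on nearby trajectories. For comparison, Assumptions~4.3--4.5 of \cite{source} concern scalar blocks without $\phi$. We recall them in the form used in that paper's proof (see its Lemma~D.4 for the second part of (a)).
\begin{enumerate}
\item[(a)] Each stage activates a unique coordinate. Any coordinate that decays to zero in a transition has $G_a\neq0$ at the end of it.
\item[(b)] $\cL-\cL(\theta^k)$ grows quadratically around $\theta^k$ among balanced weights with the same support and signs.
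\item[(c)] For each $\eta>0$, the flow eventually stays within $\eta$ of $\theta^{k+1}$ if it starts close enough to $\theta^k$, at balanced weights whose support is that of $\theta^k$ plus the new coordinate, with the activated signs.
\end{enumerate}

\begin{proposition}\label{prop:contains}
Conditions (a)--(c) imply Assumption~\ref{ass:stable}, and Algorithm~\ref{alg} then gives the same $T_k$ and $\theta^k$ as \cite{source}. So Theorem~\ref{thm:flow} implies \cite[Theorem~4.1]{source}, with a polynomial rate.
\end{proposition}

Example~\ref{ex:heads} violates both (a) and (b), so our assumption is strictly weaker.

\section{Discussion}\label{sec:discussion}

We have shown that one-at-a-time rank increase follows from the factorized parametrization and a small amount of noise, whatever the rest of the network does.

\paragraph{Limitations} Both theorems are in continuous time and need small initialization. Theorem~\ref{thm:noise} uses injected isotropic noise; we do not prove that minibatch noise alone suffices. Its threshold $\eps$ is exponentially small in $\kappa^{-2}$. It separates activations within each matrix, and it does not identify the plateaus or distinguish activations driven by the data from those driven by the noise. Theorem~\ref{thm:flow} identifies the plateaus but is conditional. We do not expect its assumption to hold in general when one layer has several full value--output matrices, since heads that are activated together can later drift apart without changing rank. Our guarantee for that architecture is the one with noise.

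\paragraph{Future directions} It would be interesting to obtain a threshold polynomial in $\sigma$, to allow degenerate state-dependent noise, and to describe the noiseless separation of tied full-matrix heads.

\appendix

\section{Proof for dynamics with noise (Theorem~\ref{thm:noise})}

\subsection{Simplifying the problem}

Extend $G$ from $\cD$ to the whole space by Kirszbraun's theorem, and compose with the projection onto the ball of radius $K$. The result is $L$-Lipschitz and bounded by $K$. It need not be a gradient, which does not matter below. The new equation has a unique global solution, equal to the original one until $\tau_\cD$. So we may take $\cD$ to be the whole space. Rescaling time by $K$, we may also take $K=1$ and $\sigma^2=\kappa$, with $L$ replaced by $L/K$.

We drop the index of the chosen block. Until Appendix~\ref{app:corollary}, all constants depend only on $d$. Let $\Phi$ be as in Lemma~\ref{lem:conservation}, and set
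\[
X_t=\sup_{u\le t}\log\max(\|\Phi_u\|,\|\Phi_u^{-1}\|).
\]
By Lemma~\ref{lem:moments} there is $C_0\ge1$ such that, from every starting point,
\begin{equation}\label{eq:moments}
\E e^{4X_t}\le e^{C_0t}\quad\text{and}\quad \E e^{4X_t/t}\le e^{C_0}\qquad(t\ge1).
\end{equation}
For a matrix $Y$ define
\[
\lambda_i(Y)=\tfrac12s_i(Y)^2,\qquad \gamma(Y)=\log\frac{\lambda_j(Y)}{\lambda_{j+1}(Y)},\qquad \chi(Y)=\log\frac{D_j(Y)}{D_{j+1}(Y)}.
\]
Multiplying $Y$ by $\Phi_t$ changes $\log\lambda_i$ by at most $2X_t$. By Lemmas~\ref{lem:conservation} and~\ref{lem:balance}, at all times
\begin{equation}\label{eq:compare}
s_i(W)\le\lambda_i(Z)\le s_i(W)+\nu .
\end{equation}
We assume $j\ge1$ until the last step of the proof.

\subsection{Two-dimensional dynamics with a deterministic drift}

Let $\Sigma_1=\diag(1,-1)$ and $\Sigma_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:circle}
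Let $A(t)$ be deterministic, measurable, symmetric and traceless, with $\|A(t)\|\le C$. Let $\beta_1,\beta_2$ be independent Brownian motions, let $g_0\in\R^{2\times2}$ be invertible, and let
\[
\dd g=\Big(A\,\dd t+\sqrt{\kappa/2}\,(\Sigma_1\dd\beta_1+\Sigma_2\dd\beta_2)\Big)g .
\]
Then $\chi_t=\log(|g_te_1|^2/|\det g_t|)$ satisfies $\E\chi_t-\chi_0\ge\kappa t-C'/\kappa$ for all $t\ge1$.
\end{lemma}
\begin{proof}
It\^o's formula gives $\dd\log|\det g|=-\kappa\,\dd t$. View $z=ge_1$ as a complex number. Its martingale part is $\sqrt{\kappa/2}\,\bar z\,(\dd\beta_1+i\,\dd\beta_2)$, so $\log z$ has no It\^o correction. Let $\vartheta=\arg z$, $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $b(t,\vartheta)=\langle A(t)e_\vartheta,e_{\vartheta+\pi/2}\rangle$. Since $A$ is traceless, $\partial_\vartheta b=-2\langle Ae_\vartheta,e_\vartheta\rangle$. Hence, for Brownian motions $\beta_3,\beta_4$,
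\[
\dd\vartheta=b\,\dd t+\sqrt{\kappa/2}\,\dd\beta_3,\qquad \dd\log|z|=-\tfrac12\partial_\vartheta b\,\dd t+\sqrt{\kappa/2}\,\dd\beta_4 ,
\]
and so
\[
\E\chi_t-\chi_0=\kappa t-\E\int_0^t\partial_\vartheta b(u,\vartheta_u)\,\dd u .
\]

The integral over $[0,1]$ is at most $2C$. For each path of $\beta_3$, the solution map $\vartheta_1\mapsto\vartheta_t$ is a diffeomorphism of the circle, with derivative $\exp\int_1^t\partial_\vartheta b$. Therefore
\[
v(\vartheta)=\E\Big[\exp\int_1^t\partial_\vartheta b\ \Big|\ \vartheta_1=\vartheta\Big]
\]
has average one over the circle. Let $\mu$ be the law of $\vartheta_1$, and let $\mu_0$ be its law when $b=0$. Girsanov's theorem gives $\KL(\mu\,\|\,\mu_0)\le C^2/\kappa$, and the wrapped Gaussian $\mu_0$ has density $O(\kappa^{-1/2})$. By Jensen's inequality and the variational formula for relative entropy,
\[
\E\int_1^t\partial_\vartheta b\le\int\log v\,\dd\mu\le\KL(\mu\,\|\,\mu_0)+\log\int v\,\dd\mu_0=O(1/\kappa).\qedhere
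\]
\end{proof}

\subsection{Dynamics of directions that the gradient cannot see}

Let $\cY$ be the set of $Y\in\R^{2d\times(j+1)}$ with full column rank and $Y^\top JY=0$. It is a regular level set, hence a manifold.

\begin{lemma}\label{lem:blind}
Let $Y_0\in\cY$, and suppose that the columns of $Z(0)$ lie in the span of the first $j-1$ columns of $Y_0$. Then $\E\chi(\Phi_tY_0)-\chi(Y_0)\ge\kappa t-C/\kappa$ for all $t\ge1$.
\end{lemma}
\begin{proof}
We isolate two components of the noise that do not affect the weights, and condition on all the others.

\emph{Step 1: the two components.} For $Y\in\cY$, let $Y^\perp$ consist of the last two columns projected off the first $j-1$, and let $\Gamma(Y)=(Y^\perp)^\top Y^\perp$. Then $\chi(Y)=\log(\Gamma_{11}/\sqrt{\det\Gamma})$. Write $Y^\perp=Ey$, where $y\in\R^{2\times2}$ and $E=2^{-1/2}\binom{E_1}{E_2}$ has orthonormal columns. Since $E^\top JE=0$, we have $E_1^\top E_1=E_2^\top E_2=I_2$. The space
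\[
\cN_Y=\{E_1ME_2^\top: M\text{ symmetric and traceless}\}
\]
does not depend on the choice of $E$. Let $\cP_Y$ be the orthogonal projection onto it. For $N=E_1ME_2^\top\in\cN_Y$ we have $\sS(N)=EME^\top-JEME^\top J$. Since $E^\top JY=0$ and $E^\top Y=[0,y]$,
\begin{equation}\label{eq:right}
\sS(N)Y=Y\,\sC_Y(N),\qquad \sC_Y(N)=\begin{pmatrix}0&*\\0&y^{-1}My\end{pmatrix},
\end{equation}
with diagonal blocks of sizes $j-1$ and $2$. For $N\perp\cN_Y$, the matrix $E^\top\sS(N)E$ is the symmetric part of $E_1^\top NE_2$, which is a multiple of $I_2$.

\emph{Step 2: factorizing the process.} Let $B',B''$ be independent $d\times d$ Brownian motions, independent of the noise of the other parameters. Starting from $Y_0$, solve
\[
\dd Y=\sS\big(G\,\dd t+\sqrt\kappa\,(I-\cP_Y)\dd B'\big)Y
\]
jointly with the equations for the other parameters. Here $G$ is evaluated with $Z$ equal to the same linear combination of the first $j-1$ columns of $Y$ as at time $0$.

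This is an equation on $\cY$. Indeed, the first-order terms of $\dd(Y^\top JY)$ cancel. The It\^o term is $-\kappa Y^\top J\sum_N\sS(N)^2Y\,\dd t$, summed over an orthonormal basis of $\cN_Y^\perp$. The sum of $\sS(N)^2$ over a basis of all matrices is $d\cdot I$, so \eqref{eq:right} shows that this term vanishes on $\cY$. The matrix multiplying $Y$ has bounded coefficients, so $Y$ neither explodes nor loses rank.

Next solve $\dd\sH=\sqrt\kappa\,\sC_Y(\cP_Y\dd B'')\sH$ with $\sH_0=I$. By \eqref{eq:right}, $\sH=\left(\begin{smallmatrix}I&*\\0&h\end{smallmatrix}\right)$. Since $Y$ and $\sH$ have no cross-variation,
\[
\dd(Y\sH)=\sS(G\,\dd t+\sqrt\kappa\,\dd B)\,Y\sH,\qquad \dd B=(I-\cP_Y)\dd B'+\cP_Y\dd B''.
\]
By L\'evy's characterization, $B$ is a Brownian motion independent of the noise of the other parameters. The first $j-1$ columns of $Y\sH$ and $Y$ agree, so $G$ is the correct drift for $Y\sH$. By uniqueness in law, $Y\sH$ has the law of $\Phi Y_0$. Also $\Gamma(Y\sH)=h^\top\Gamma(Y)h$.

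\emph{Step 3: reduction to two dimensions.} For small symmetric $\Xi$, expanding a Schur complement gives
\[
\Gamma((I+\Xi)Y)=y^\top\big(I+2E^\top\Xi E+O(\|\Xi\|^2)\big)y .
\]
The middle factor is a smooth function of $\Xi$ and of an orthonormal frame, so the bound is uniform in $Y$. By Step~1 and It\^o's formula, $\hat\Gamma=\Gamma(Y)/\sqrt{\det\Gamma(Y)}$ has no martingale part, and $\|\hat\Gamma^{-1/2}\dot{\hat\Gamma}\hat\Gamma^{-1/2}\|\le C$.

Solve $\dot{\hat y}=\frac12\hat y\hat\Gamma^{-1}\dot{\hat\Gamma}$ from $\hat y_0=\hat\Gamma_0^{1/2}$. Then $\hat y^\top\hat y=\hat\Gamma$ and $\dot{\hat y}=A\hat y$, where $A=\frac12\hat y^{-\top}\dot{\hat\Gamma}\hat y^{-1}$ is symmetric, traceless and bounded by $C$. In Step~1 choose $y=(\det\Gamma)^{1/4}\hat y$ and $E=Y^\perp y^{-1}$. Then $g=\hat yh$ solves the equation of Lemma~\ref{lem:circle}, with
\[
\dd\beta_i=2^{-1/2}\langle E_1\Sigma_iE_2^\top,\dd B''\rangle,\qquad\text{and}\qquad \chi(Y\sH)=\log\frac{|ge_1|^2}{|\det g|}.
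\]
Condition on all the noise except $B''$. Then $A$ and $E$ are deterministic, and $\beta_1,\beta_2$ are independent Brownian motions. Lemma~\ref{lem:circle} finishes the proof.
\end{proof}

\subsection{Dynamics over one time window}

\begin{lemma}[The gap grows]\label{lem:window}
There are $C_1,C_2\ge1$ such that the following holds with $t_*=C_1/\kappa^2$ and $\Theta=e^{C_0t_*}$. If $Z_0=Z(0)$ satisfies
\[
\|Z_0^\top JZ_0\|\le\nu,\qquad \lambda_{j+1}(Z_0)\ge\Theta\nu,\qquad L\lambda_j(Z_0)\le e^{-C_2/\kappa^2},
\]
then $\E\gamma(Z(t_*))-\gamma(Z_0)\ge\kappa t_*$, whatever the initial values of the other parameters.
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{t_*}$, $X=X_{t_*}$ and $s_i=s_i(W(0))$. The constants $C$ below do not depend on $C_1$ or $C_2$.

\emph{Step 1: balancing.} Let $\tilde Z$ be the balanced version of $Z_0$ from Lemma~\ref{lem:balance}. By \eqref{eq:compare}, $s_{j+1}\ge\Theta\nu/2$, so $\tilde Z$ has at least $j+1$ columns. For $i\le j+1$, the numbers $\lambda_i(\Phi Z_0)$ and $\lambda_i(\Phi\tilde Z)$ are at least $\Theta\nu e^{-2X}/2$, and they differ by at most $\nu e^{2X}/2$. Their logarithms therefore differ by at most $e^{4X}/\Theta$, which has mean at most one. The same holds at time $0$. Up to an additive constant, it suffices to bound the mean of
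\[
f=\gamma(\Phi\tilde Z)-\gamma(\tilde Z),\qquad |f|\le4X .
\]

\emph{Step 2: hiding the small directions from the gradient.} Let $\rho$ be the largest index in $\{1,\dots,j-1\}$ with $s_\rho\ge\Theta^2s_{\rho+1}$, or $\rho=0$ if there is none. Then $s_{\rho+1}\le\Theta^{2d}s_j$. Split $\tilde Z=[Z',Z'']$ after column $\rho$.

Let $\mathbb P$ be the joint law on $[0,t_*]$ of $(\Phi_t)$ and the other parameters. Let $\mathbb Q$ be this law when the block starts at $[Z',0]$ instead of $Z_0$. The two equations differ only in whether $G$ is evaluated at the product formed from $\Phi_tZ_0$ or from $\Phi_tZ'$. Since $\|Z_0Z_0^\top-Z'Z'^\top\|\le2s_{\rho+1}+\nu$, the two values of $G$ differ by at most
\[
3\sqrt d\,L\,\Theta^{2d}\lambda_j(Z_0)\,e^{2X}.
\]
Both drifts are bounded, and every coordinate of $G$ receives noise of variance $\kappa$. Girsanov's theorem and \eqref{eq:moments} give
\[
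\KL(\mathbb P\,\|\,\mathbb Q)\le\frac{9d\,t_*}{2\kappa}\,\Theta^{4d+1}\big(L\lambda_j(Z_0)\big)^2\le t_*^{-4},
\]
once $C_2$ is large in terms of $C_1$. By Pinsker's inequality, the total variation distance is at most $t_*^{-2}$. The second moment of $f$ is at most $Ct_*^2$ under both laws. By Cauchy--Schwarz, $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le C$.

\emph{Step 3: passing to Gram--Schmidt lengths.} Let $O$ be an independent Haar orthogonal matrix, and let $Y_O\in\cY$ consist of the first $j+1$ columns of $[Z',Z''O]$. If $\rho\ge1$, then $\|\Phi Z''\|/s_\rho(\Phi Z')\le e^{2X}/\Theta$, which has mean at most one. Applying Lemma~\ref{lem:haar} to $\tilde Z$ and to $\Phi\tilde Z$ gives
\[
\E_{\mathbb Q}f\ge2\,\E_O\E_{\mathbb Q}\big[\chi(\Phi Y_O)-\chi(Y_O)\big]-C .
\]
Since $\rho\le j-1$, Lemma~\ref{lem:blind} applies under $\mathbb Q$ for every $O$. Altogether,
\[
\E\gamma(Z(t_*))-\gamma(Z_0)\ge2\kappa t_*-C/\kappa,
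\]
and it remains to take $C_1\ge C$.
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:noise}}

We may assume that $\kappa^4\Lambda$ exceeds a large constant, since otherwise the probability bound is trivial. In particular $\log\Theta\le\Lambda/4$. We use a drift argument in the style of \cite{hajek}. Put $M=C_0/\kappa$ and
\[
\Psi_n=\log\frac{\lambda_{j+1}(Z(nt_*))}{\Theta\nu}-M\gamma(Z(nt_*)).
\]
By \eqref{eq:compare}, $\Psi_0\le0$. Condition on the past at time $nt_*$. Then $|\Psi_{n+1}-\Psi_n|\le6MX$, where $X$ obeys \eqref{eq:moments} with $t=t_*$.

Suppose that $nt_*<\tau_j$ and $\Psi_n>0$. Then $\lambda_{j+1}>\Theta\nu$ and $\lambda_j\le2\eps$, so Lemma~\ref{lem:window} applies. The conditional mean of $\Psi_{n+1}-\Psi_n$ is thus at most $2\E X-M\kappa t_*\le-t_*/2$. Take $q=c/(M^2t_*)$ with $c$ small, so that $q$ is a constant multiple of $\kappa^4$. From $e^z\le1+z+z^2e^{|z|}$ and \eqref{eq:moments},
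\[
\E\big[e^{q(\Psi_{n+1}-\Psi_n)}\mid\text{past}\big]\le1-qt_*/2+Cq^2M^2t_*^2\le1 .
\]
If instead $\Psi_n\le0$, the conditional mean of $e^{q\Psi_{n+1}}$ is at most $C$. By induction,
\[
\E\big[e^{q\Psi_n};\,nt_*<\tau_j\big]\le1+Cn .
\]
So, outside an event of probability $C(1+T)^2e^{-q\Lambda/4}$, we have $\Psi_n\le\Lambda/4$ at all grid times $nt_*\le T$ with $nt_*<\tau_j$. At those times
\[
(1+M)\log\lambda_{j+1}=\Psi_n+\log(\Theta\nu)+M\log\lambda_j\le(1+M)\log(2\eps)-\Lambda/2 .
\]
With $\beta=\kappa\Lambda/(16C_0)$, this gives
\begin{equation}\label{eq:grid}
\lambda_{j+1}(Z(nt_*))\le2\eps\,e^{-4\beta}.
\end{equation}
For $n=0$, \eqref{eq:grid} follows directly from $\lambda_{j+1}\le2\nu$. This also covers the cases $j=0$ and $\tau_j=0$.

We have $t_*\le\beta/C_0$. So every $t\le\min(\tau_j+\beta/C_0,T)$ comes at most $2\beta/C_0$ after a grid time at which \eqref{eq:grid} holds. From each grid time, \eqref{eq:moments} gives $\Pr(X_{2\beta/C_0}>\beta)\le e^{-2\beta}$. Outside a further event of probability $(1+T)e^{-2\beta}$, we conclude that
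\[
s_{j+1}(W(t))\le\lambda_{j+1}(Z(t))\le2\eps e^{-2\beta}\le\eps e^{-\beta}
\]
for all such $t$. \qed

\subsection{Proof of Corollary~\ref{cor:transformer}}\label{app:corollary}

Constants may now depend on $F$ and on $Z^0,\phi^0$. Assume $\delta<1$, put $F_0=F(0,\phi^0)$, and let
\[
\mathcal C=\{\theta:\cL(\theta)\le F_0+2,\ \|Z_a^\top JZ_a\|\le1\text{ for all }a\}.
\]
This set is compact by Lemma~\ref{lem:balance}. A real-analytic function has finitely many critical values on a compact set \cite{soucek}. By Lemma~\ref{lem:conservation}, for small $\alpha$ the process can leave $\mathcal C$ only when $\cL$ reaches $F_0+2$. Stop it at that time. It\^o's formula gives
\begin{equation}\label{eq:lossito}
\dd\cL=\big(-|\nabla\cL|^2+O(\sigma^2)\big)\dd t+\sigma\,\dd\mathcal M,\qquad \dd\langle\mathcal M\rangle\le C\,\dd t,
\end{equation}
for a martingale $\mathcal M$.

Let $[l,l']$, with $l<l'$, contain none of these critical values. Then $|\nabla\cL|$ is bounded below on $\mathcal C\cap\cL^{-1}[l,l']$. For a small constant $\eta>0$ and all small $\sigma$, the process $e^{\eta\cL/\sigma^2}$ has nonpositive drift when $\cL\in[l,l']$, and drift at most $C\sigma^{-2}e^{\eta l/\sigma^2}$ when $\cL\le l$. Apply optional stopping from the first time that $\cL\le l$. The probability that $\cL$ later reaches $l'$ before time $T\Lambda_\alpha$ is at most
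\[
(1+CT\Lambda_\alpha\sigma^{-2})\,e^{-\eta(l'-l)/\sigma^2}.
\]
This tends to zero because $\sigma^{-2}\ge\log^2\Lambda_\alpha$. Choose finitely many such intervals so that each subinterval of $[\min F,F_0+2]$ of length $\delta$ contains one of them. A union bound proves (i).

Taking expectations in \eqref{eq:lossito} gives $\E\int|\nabla\cL|^2\dd t\le C+C\sigma^2T\Lambda_\alpha=o(\Lambda_\alpha)$, where the integral runs until $T\Lambda_\alpha$ or the stopping time. Markov's inequality proves (ii).

For (iii), apply Theorem~\ref{thm:noise} with $\cD=\{F\le F_0+2\}$ and $\nu=C\alpha^2$. The threshold $\eps$ is admissible because $\kappa^{-2}=O(\sigma^{-4})$. Also $\Lambda\sim2\Lambda_\alpha$ and $\kappa^4\Lambda\ge c\Lambda_\alpha^{1/9}$, so the failure probability tends to zero. Finally $\sigma^{-5}=o(\sigma^2\Lambda_\alpha)$, so $\alpha^{c\sigma^2}=o(\eps)$. \qed

\section{Proof for dynamics without noise (Theorem~\ref{thm:flow})}

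\subsection{Claimed invariant}

Write $\Lambda_\alpha=\log(1/\alpha)$. The exponent $\delta>0$ may decrease from line to line. We prove by induction that at time $T_k\Lambda_\alpha$,
\begin{equation}\label{eq:invariant}
y=\psi^k(0)+O(\alpha^\delta),\qquad w_i=c_i^k\alpha^{b_i^k}\big(1+O(\alpha^\delta)\big)\quad\text{for all }i.
\end{equation}
This is clear for $k=0$. Our estimates keep the solution bounded, so it exists on the time intervals considered.

Assume \eqref{eq:invariant} and Assumption~\ref{ass:stable} at stage $k$. If $b_i^k=0$, then $w_i(\psi^k(t))\sim\hat c_ie^{g_i^kt}$ as $t\to\infty$, and this must be bounded. So for these $i$,
\begin{equation}\label{eq:signs}
\text{either }\ g_i^k=0\text{ and }w_i(y^k)=\hat c_i>0,\qquad\text{or }\ g_i^k<0\text{ and }w_i(y^k)=0 .
\end{equation}
In particular $\Delta_k>0$.

Measure time from $T_k\Lambda_\alpha$. Let $\xi\in\cF_k$ be $y$ with the coordinates that have $b_i^k>0$ set to zero, and define
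\[
\zeta_i=\log w_i+b_i^k\Lambda_\alpha-g_i^kt\quad(\text{all }i),\qquad \mu_i(t)=\alpha^{b_i^k}e^{g_i^kt}\quad(b_i^k>0).
\]
The omitted coordinates are $w_i=\mu_ie^{\zeta_i}$. Hence $z=(\xi,\zeta)$ solves an equation $\dot z=\cV(z,\mu(t))$, where $\cV\in C^1$ does not depend on $\alpha$ and $\mu$ is an explicit input.

The field $\cV(\cdot,0)$ does not depend on $\zeta$, and it vanishes at $z^*=(y^k,\log\hat c)$. Its Jacobian there is block triangular, so by Assumption~\ref{ass:stable} it has no eigenvalue with positive real part. Work in a chart around $z^*$. For each $\eta>0$, there are an inner product and a ball around $(z^*,0)$ on which $\langle\partial_z\cV\,v,v\rangle\le\eta\langle v,v\rangle$ for all $v$. Two solutions with inputs $\mu,\mu'$ in this ball therefore satisfy
\begin{equation}\label{eq:gronwall}
|z(t)-z'(t)|\le C_\eta e^{\eta(t-t_0)}|z(t_0)-z'(t_0)|+C_\eta\int_{t_0}^te^{\eta(t-u)}|\mu(u)-\mu'(u)|\,\dd u .
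\end{equation}
In each use below, one solution stays well inside the ball, and the inputs and the right side are small. By continuity, the other solution then stays in the ball too.

\subsection{Dynamics on a plateau}

Let $z^0$ be the solution with input zero that starts at $(\psi^k(0),\log c^k)$. It converges exponentially to $z^*$, by the definition of $\hat c$. Fix $0<t<\Delta_k$. The true input is $O(\alpha^\delta)$ on $[0,t\Lambda_\alpha]$, and $z(0)-z^0(0)=O(\alpha^\delta)$.

Choose $\eta<\delta/(2t)$. Use Gr\"onwall's inequality on a fixed time interval, after which $z^0$ stays well inside the ball. Then use \eqref{eq:gronwall}. This gives $z-z^0=O(\alpha^{\delta/2})$ on $[0,t\Lambda_\alpha]$. After decreasing $\delta$,
\begin{equation}\label{eq:plateau}
z(t\Lambda_\alpha)=z^*+O(\alpha^\delta).
\end{equation}
This proves the first estimate of the theorem, including when $\Delta_k=\infty$.

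\subsection{Dynamics during a transition}

Suppose that $\Delta_k<\infty$, and measure time $u$ from $T_{k+1}\Lambda_\alpha$. The input is now $\mu_i(u)=\alpha^{b_i^{k+1}}e^{g_i^ku}$. Let $\mu_i^\infty(u)=e^{g_i^ku}$ if $b_i^{k+1}=0$, and $\mu_i^\infty=0$ otherwise. Then $|\mu^\infty(u)|\le Ce^{cu}$ for $u\le0$ and some $c>0$. Also $\mu-\mu^\infty=O(\alpha^\delta)$ on $[-\Delta_k\Lambda_\alpha/2,0]$.

\paragraph{The limiting transition} Fix $\eta<c$. Let $z^n$ be the solution with input $\mu^\infty$ and $z^n(-n)=z^*$. Comparing with the constant solution $z^*$ in \eqref{eq:gronwall} gives $|z^n(u)-z^*|\le Ce^{cu}$ on $[-n,u_0]$, for a fixed $u_0<0$. Comparing $z^n$ with $z^{n'}$ for $n'>n$ then gives
\[
|z^n(u)-z^{n'}(u)|\le Ce^{\eta(u+n)-cn}.
\]
So $z^n$ converges to a solution $z^\infty$ with $|z^\infty(u)-z^*|\le Ce^{cu}$. It is the only solution with this input that tends exponentially to $z^*$. To see this, apply \eqref{eq:gronwall} with $\eta$ below both rates and let $t_0\to-\infty$.

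The coordinates with $b_i^k=0$ and $g_i^k<0$ vanish along each $z^n$. So by \eqref{eq:signs}, $z^\infty$ gives a solution in $\cF_{k+1}$ with the asymptotics in step (B) of Algorithm~\ref{alg}. Conversely, any solution as in step (B) gives such a $z$, by setting $\zeta_i(u)=\log\hat c_i+\int_{-\infty}^u(g_i-g_i^k)$. Hence $\psi^{k+1}$ exists near $-\infty$ and is unique.

\paragraph{Convergence to the transition} At $u=-\Delta_k\Lambda_\alpha/2$, both $z$ and $z^\infty$ are within $O(\alpha^\delta)$ of $z^*$, by \eqref{eq:plateau}. Apply \eqref{eq:gronwall} with $\eta<\delta/\Delta_k$. It gives $z(u)-z^\infty(u)=O(\alpha^{\delta/2})$ for each fixed, sufficiently negative $u$. Gr\"onwall's inequality extends this to every fixed $u$ at which $\psi^{k+1}$ is defined. This is the second estimate of the theorem at stage $k+1$; at stage $0$, that estimate is Gr\"onwall's inequality alone. At $u=0$ we have $w_i=\alpha^{b_i^{k+1}}e^{\zeta_i}$ and $\zeta_i^\infty(0)=\log c_i^{k+1}$. This proves \eqref{eq:invariant} at stage $k+1$.

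\subsection{Bounding the rank increase}

The claim is trivial for scalar blocks, so fix a block with $d_a\ge2$ and use its indices from \eqref{eq:qr}. By Lemma~\ref{lem:conservation}, each $\theta^k$ is balanced, so $W_a$ and $Z_a$ have the same rank there. Let $\rho_k\ge0$ be the largest $j$ with $b_1^k=\dots=b_j^k=0$. The rank at $\theta^{k+1}$ is at most $\rho_{k+1}$.

For $j\le\rho_{k+1}$ we have $g_j^k=b_j^k/\Delta_k\ge0$. So by \eqref{eq:signs}, the rank at $\theta^k$ is at least $\min(\rho_k,\rho_{k+1})$. We may therefore assume $\rho_{k+1}>\rho:=\rho_k$, and we must bound $\rho_{k+1}-\rho$.

Since $y^k$ is an equilibrium, \eqref{eq:qr} and induction on $j$ give $Sq_j=\beta_{jj}q_j$ there. From $g_j^k=\beta_{jj}-\beta_{j-1,j-1}$ we get
\[
\beta_{11}=\dots=\beta_{\rho\rho}=0<\beta_{\rho+1,\rho+1}\le\dots\le\beta_{\rho_{k+1},\rho_{k+1}}\le s_1(G_a).
\]
On $\cF_k$ we have $w_{\rho+1}=0$. Freeze $\phi$, the other blocks, and $q_i,w_i,R_i$ for $i\le\rho$ at their values at $y^k$. By \eqref{eq:qr}, this defines an invariant submanifold of $\cF_k$ on which $\theta=\theta^k$. On it, $q=q_{\rho+1}$ follows the autonomous equation $\dot q=Sq-(q^\top Sq)q$ on the unit sphere orthogonal to $q_1,\dots,q_\rho$.

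If $\beta_{\rho+1,\rho+1}<s_1(G_a)$, the linearization of this equation has the positive eigenvalue $s_1(G_a)-\beta_{\rho+1,\rho+1}$. This contradicts Assumption~\ref{ass:stable}. So $q_{\rho+1},\dots,q_{\rho_{k+1}}$ are orthonormal eigenvectors of $S$ for the eigenvalue $s_1(G_a)>0$, and their number is at most its multiplicity. This completes the proof of Theorem~\ref{thm:flow}. \qed

\subsection{Proof of Proposition~\ref{prop:contains}}

For a scalar block, $b^++b^-=2$ at all stages. Its time until activation is $b^+/G_a$ if $G_a>0$, and $(2-b^+)/|G_a|$ if $G_a<0$. This is the formula of \cite{source}. At stage $0$ the face $\cF_0$ is a point, so Assumption~\ref{ass:stable} holds.

Suppose that the two algorithms agree through stage $k$. By (a), they activate the same coordinate at the same time. For very negative $u$, the point $\psi^{k+1}(u)$ is a starting point allowed in (c). So $\psi^{k+1}$ converges to the point $\theta^{k+1}$ of \cite{source}.

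The Jacobian on $\cF_{k+1}$ at this point has entries $g_i\mathbf 1_{i=l}+w_i\partial_lg_i$, so it is block triangular. On the support it is $-\frac12$ times the Hessian of the loss in the coordinates $w$, which is negative definite by (b). Each remaining eigenvalue is $g_i^{k+1}$ for a coordinate that decayed to zero. It is therefore nonpositive, and it is nonzero by (a). So $y^{k+1}$ is a hyperbolic sink of $\cF_{k+1}$, and the convergence is exponential. \qed

\subsection{Proof for Example~\ref{ex:heads}}\label{app:example}

At the origin, $G_{m_h}=1$ and $G_{a_h}=0$, so $T_1=1$. Along $\psi^1$ we have $\dot m_h=2m_he_1$. So $m_h$ is $\pi_h$ times a logistic curve, and it converges exponentially to $\pi_h$. The Jacobian has eigenvalues $-2,0,\dots,0$. At this point $G_{m_h}=0$ and $G_{a_h}=\pi_h/4$. Hence $T_2=1+4/\max_h\pi_h$, and almost surely a single head attains the maximum.

Along $\psi^2$, let $a,m>0$ be the products of that head, and let $n>0$ be the sum of the other $m_h$. Then $\dot e=-2\mathcal Ke$, where
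\[
\mathcal K=\begin{pmatrix}m+n&m\tanh a\\ m\tanh a&m\tanh^2a+am^2\cosh^{-4}a\end{pmatrix},\qquad
\det\mathcal K=mn\tanh^2a+\frac{(m+n)am^2}{\cosh^4a}.
\]
The loss strictly decreases along $\psi^2$. So from any fixed time on, $|e|\le\frac14-\eta$ for some $\eta>0$. Then $m+n\in[\frac34,\frac54]$ and $\eta\le m\tanh a\le\frac12$. In particular $m$ and $a$ are bounded below, and $\tr\mathcal K$ is bounded above.

If $n\ge\frac18$, the first term of $\det\mathcal K$ is bounded below. Otherwise $m>\frac58$, so $\tanh a\le\frac45$ and the second term is bounded below. Thus $\mathcal K\succeq cI$ for some $c>0$, and $e$ decays exponentially. Every rate $g_i$ is $O(|e|)$, so $\psi^2$ is global and converges exponentially to a point of zero loss. The Hessian there is positive semidefinite and $G=0$. So Assumption~\ref{ass:stable} holds at stage $2$, and $T_3=\infty$. \qed

\section{Technical lemmas}

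\subsection{Moments of the propagator}

\begin{lemma}\label{lem:moments}
If $|G|\le1$ and $\sigma^2=\kappa\le1$, then \eqref{eq:moments} holds with $C_0$ depending only on $d$.
\end{lemma}
\begin{proof}
The equation for $\Phi$ is linear with bounded adapted coefficients. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give $\E\sup_{u\le1}\|\Phi_u\|^4\le C$. By Lemma~\ref{lem:conservation}, $\|\Phi_u^{-1}\|=e^{\kappa du}\|\Phi_u\|$. So $\E e^{4X_1}\le C$, and the same bound holds conditionally on each unit interval. Submultiplicativity of the norm gives the first bound in \eqref{eq:moments}, and Jensen's inequality gives the second.
\end{proof}

\subsection{Relating the factors to their product}

\begin{lemma}\label{lem:balance}
Let $Z=\binom UV$ satisfy $\|Z^\top JZ\|\le\nu$, and let $W=UV^\top=\sum_is_ip_iq_i^\top$ be a singular value decomposition. Let $\tilde Z$ have the columns $\sqrt{s_i}\binom{p_i}{q_i}$, for $s_i>0$. Then
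\[
\tilde Z^\top J\tilde Z=0,\qquad\lambda_i(\tilde Z)=s_i,\qquad\|ZZ^\top-\tilde Z\tilde Z^\top\|\le\nu,\qquad s_i\le\lambda_i(Z)\le s_i+\nu .
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. The matrix $ZZ^\top-\tilde Z\tilde Z^\top$ is block diagonal. Its first block is $A-M$, where $A=UU^\top$ and $M=(WW^\top)^{1/2}$. We have $A^2-M^2=U(U^\top U-V^\top V)U^\top$. If $v$ is an eigenvector of $A-M$ with eigenvalue $\mu\neq0$, then $v^\top(A+M)v>0$ and
\[
|\mu|\,v^\top(A+M)v=|v^\top(A^2-M^2)v|\le\nu\,v^\top Av .
\]
So $|\mu|\le\nu$. The second block is treated in the same way. Weyl's inequality now gives $\lambda_i(Z)\le s_i+\nu$. Finally, $\sS(W)=\frac12(ZZ^\top-JZZ^\top J)\preceq\frac12ZZ^\top$ gives $s_i\le\lambda_i(Z)$.
\end{proof}

\subsection{Gram--Schmidt lengths in a random basis}

\begin{lemma}\label{lem:haar}
Let $Y=[Y',Y'']$ have full column rank and at most $d$ columns, $\rho$ of which are in $Y'$. Let $\delta=\|Y''\|/s_\rho(Y')$, with $\delta=0$ if $\rho=0$. For a Haar orthogonal matrix $O$ and each column index $i>\rho$,
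\[
\big|\E_O\log D_i([Y',Y''O])-\log s_i(Y)\big|\le C+2\log(1+\delta),
\]
where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $P$ be $Y''$ projected off the columns of $Y'$. Then
\[
Y=[Y',P]\begin{pmatrix}I&(Y')^+Y''\\0&I\end{pmatrix}.
\]
The triangular factor and its inverse have norm at most $1+\delta$. The singular values of $[(1+\delta)Y',P]$ after the $\rho$th are exactly those of $P$. So $s_{\rho+k}(Y)$ and $s_k(P)$ agree up to a factor $(1+\delta)^2$.

The product $D_{\rho+1}\cdots D_{\rho+k}$ for $[Y',Y''O]$ is the volume spanned by the first $k$ columns of $PO$. By the Cauchy--Binet formula, it lies between $|\det O_k|\,s_1(P)\cdots s_k(P)$ and $s_1(P)\cdots s_k(P)$. Here $O_k$ is the leading $k\times k$ block of a Haar orthogonal matrix. The function $\det O_k$ is a polynomial that is not identically zero on either component of the orthogonal group, so $\log|\det O_k|$ is integrable. Take logarithms and expectations, and subtract the bounds for $k-1$ from those for $k$.
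\end{proof}

\end{document}
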